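# The Cost of Fourier Approximation in Observer-based Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the assumption behind observer-based adaptive control barrier functions (CBFs) that the observer's residual lies within a known distance $E$ of a combination of $N$ trigonometric functions. The dynamics are globally Lipschitz, and the horizon is at most one period. Making $E$ exponentially small in $N$, with a bounded sum of coefficient bounds, is shown to be equivalent, up to arbitrarily small losses, to running the observer with an explicit delay. Any estimate with a constant or exponentially decaying error bound can be converted into one with exponentially small $E$ if the bound is enlarged by a fixed factor greater than one. Under a trajectory separation condition, and with coefficient bounds summing to at most $N^3$, the least tightening of the barrier caused by this conversion has order $(\ln N)/N$ for trigonometric functions and $1/N$ for the best bounded basis. In the same setting, the optimal exponent of $E$ is determined for linear systems with a normal system matrix. A variant of the observer gives safety on an infinite horizon when the barrier rate is large and the barrier constraint remains feasible.

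## I. Introduction

Control barrier functions (CBFs) turn a safety requirement into an inequality on the control input, which is enforced online by a quadratic program (QP) [2]. The inequality involves the state, whereas a controller usually receives only an estimate. A safety certificate must therefore account for both the error and the motion of the estimate.

Several such certificates are available. Dean *et al.* [3] strengthened the CBF inequality by using a bound on the estimation error. Agrawal and Panagou [4] treated input-to-state stable and bounded-error observers, and van Wijk *et al.* [5] obtained feasibility under input bounds by means of backup controllers. Wang and Xu [1] introduced estimation error quantified (EEQ) observers and handled the residual of the observer by the function approximation technique (FAT) [7]. They assume a known bound $E$ on the truncation error and remark that any $E>0$ is attained with enough basis functions. Nanayakkara *et al.* [6] noted that this design is confined to a finite horizon unless it is reset. There is also a circularity: the residual can depend on the input, which depends on $E$ and on the number $N$ of basis functions. Approximating a fixed function does not resolve this, and none of these works determines which values of $E$ can be guaranteed before the system is run.

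This paper asks how small a truncation error an observer can guarantee for every input, and how much accuracy it must give up to do so. For globally Lipschitz dynamics, four results are proved. The first three concern a horizon of at most one period, and the second and third allow coefficient bounds summing to $N^3$.

1. For arbitrary sensors and causal observers, an exponentially small truncation error with a bounded sum of coefficient bounds is equivalent to an explicit delay, up to arbitrarily small losses (Theorem 1).
2. A finite-dimensional filter converts any measurable estimate with error bound $De^{-\lambda t}$ into one with error bound $\kappa De^{-\lambda t}$, $\kappa>1$, and exponentially small truncation error. The best exponent is found exactly for linear systems with a normal system matrix whose spectral abscissa exceeds $-\lambda$ (Theorem 2).
3. Under a separation condition, the least tightening of the barrier caused by the conversion has order $(\ln N)/N$. The best order over all bases bounded by one is $1/N$ (Theorem 3).
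4. With a modified filter and a large barrier rate, the controller of [1] is safe without resets for as long as its constraint is satisfied (Theorem 4).

For linear time-invariant filters, the conflict between causality and band limitation is classical [8], and Bode's gain–phase relation converts attenuation into delay [9]. Han *et al.* [10] gave a qualitative obstruction for nonlinear time-invariant maps of i.i.d. noise. Theorem 1 is a sharp two-way version for nonlinear, time-varying observers on a finite horizon. Its tools come from logarithmic potential theory [13] and fast decreasing polynomials [14]. Related extrapolation bounds appear in [11], [12].

Section II gives the setting and the problem, Section III contains the results, Section IV evaluates two examples, and Section V concludes.

## II. Preliminaries & Problem Statement

### A. Function Approximation Technique

Fix a frequency $\omega>0$, the period $P=2\pi/\omega$, and a horizon $0<T\le P$. The trigonometric basis of degree $K$ consists of the $N=2K+1$ functions
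$$\varphi_0=1,\qquad \varphi_{2j-1}=\cos j\omega t,\qquad \varphi_{2j}=\sin j\omega t,\qquad 1\le j\le K .$$
Its real span is denoted by $\mathcal T_K$. This basis is used unless another is specified.

A *pulse* is a nonnegative $k\in\mathcal T_K$ with $\int_0^Pk=1$. Its complex Fourier coefficients have modulus at most $1/P$, so $k\le N/P$. A sequence of pulses *concentrates* at $t$ if its mass outside every neighborhood of $t$, modulo $P$, tends to zero.

### B. Estimation Error Quantified Observer

Consider the system
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in U,\tag{1}$$
with continuous $f,g$ and measurable, locally bounded inputs. All vector norms are Euclidean. The following assumption is in force throughout.

*Assumption 1:* There is $\ell>0$ such that $\|F(x,u)-F(x',u)\|\le\ell\|x-x'\|$ for all $x,x'\in\mathbb R^n$ and $u\in U$.

A *run* is a triple $(x,u,y)$, where $x$ solves (1) and $y$ is a measured signal. The pair $(u,y)$ is its *data*. The sensor is described by an arbitrary nonempty set $\mathcal S$ of possible runs.

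**Definition 1:** An *observer* assigns to each run a bounded measurable *residual* $\Lambda$, with $\Lambda(t)$ determined by the data on $[0,t]$. Its estimate solves
$$\dot{\hat x}=F(\hat x,u)+\Lambda,\qquad \hat x(0)=\hat x_0,\tag{2}$$
where $\hat x_0$ is given. It is an EEQ observer with *error bound* $M$ if $e=\hat x-x$ satisfies $\|e(t)\|\le M(t)$ on $[0,T]$ in every run.

This $\Lambda$ is the residual of [1]. No linearity, continuity, or finite memory is required of the observer. By Gronwall's inequality, two residuals used with the same input give estimates satisfying
$$\|\hat x(t)-\hat x'(t)\|\le e^{\ell T}\sup_{r\le t}\Big\|\int_0^r(\Lambda-\Lambda')\Big\|.\tag{3}$$

The next definition states Assumptions 1 and 2 of [1] as a guarantee over all runs.

**Definition 2:** An observer is *$(E,\Theta)$-compliant* if there are constants $\bar\theta_i>0$ with $\sum_i\bar\theta_i\le\Theta$ such that every run admits constant vectors $\theta_i\in\mathbb R^n$ with
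$$\|\theta_i\|\le\bar\theta_i,\qquad \Big\|\Lambda(t)-\sum_{i=0}^{N-1}\theta_i\varphi_i(t)\Big\|\le E\tag{4}$$
for all $t\in[0,T]$.

### C. Control Barrier Function

Let the safe set be $\{x:h(x)\ge0\}$, where $h$ is continuously differentiable and $L$-Lipschitz. For a continuously differentiable error bound $M$, put $h_M=h(\hat x)-LM(t)$. Given $\epsilon>0$ and a barrier rate $\mu>0$, the controller of [1] uses the adaptive law
$$\dot{\hat\theta}_i=-\frac{\bar\theta_i^2}{2\epsilon}\nabla h(\hat x)\varphi_i-\mu\hat\theta_i,\qquad\hat\theta_i(0)=0,\tag{5}$$
and a QP with the constraint
$$\nabla h(\hat x)^{\top}\Big(F(\hat x,u)+\sum_i\hat\theta_i\varphi_i\Big)-L\dot M-\|\nabla h(\hat x)\|E+\mu\big(h_M-(N+1)\epsilon\big)\ge0.\tag{6}$$
The proof of [1, Theorem 1] establishes the following fact. On any interval on which (4) and (6) hold,
$$\bar h:=h_M-\epsilon\sum_i\frac{\|\theta_i-\hat\theta_i\|^2}{\bar\theta_i^2}\quad\text{satisfies}\quad\dot{\bar h}\ge-\mu\bar h+\mu\epsilon\quad\text{a.e.}\tag{7}$$
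It follows by differentiating and using $2(\theta_i-\hat\theta_i)^\top\hat\theta_i\le\|\theta_i\|^2-\|\theta_i-\hat\theta_i\|^2$.

If $h_M(0)\ge N\epsilon$, then (7) gives $h(x)\ge h_M\ge\bar h\ge0$ on $[0,T]$. A compliant observer removes the circularity described above, because (4) then holds whichever run the controller produces.

### D. Problem Statement

The main case is that in which $y$ is an existing estimate, of which only an error bound is known. Let $M_0(t)=De^{-\lambda t}$ with $D>0$ and $\lambda\ge0$. Let $\mathcal S_0$ consist of all runs with measurable $y$ and
$$\|x(0)-\hat x_0\|\le D,\qquad\|y(t)-x(t)\|\le M_0(t).\tag{8}$$
This covers the exponentially stable and the neural-network-based observers of [1].

**Problem 1:** *On $\mathcal S_0$, consider all $(E,N^3)$-compliant observers with error bound $\kappa M_0$. Find the infimum $E_K(\kappa)$ of $E$ for a given $\kappa\ge1$. Find also the infimum $J_N$ of*
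$$(\kappa-1)D+E/\mu$$
*when both $\kappa\ge1$ and $E$ are free.*

When $\lambda=0$ and $\|\nabla h\|=L$, passing from $(M_0,0)$ to $(\kappa M_0,E)$ tightens (6) by exactly $\mu L\big((\kappa-1)D+E/\mu\big)$. Thus $J_N$ measures the cost of the approximation itself, apart from the adaptive terms.

The lower bounds require that measurements actually be needed.

*Assumption 2:* There is $\rho>0$ such that, for each $s\in(0,T)$, the set $\mathcal S_0$ contains two runs with the same input on $[0,T]$, the same $y$ on $[0,s]$, and
$$\|x^+(t)-x^-(t)\|\ge2M_0(t)e^{\rho(t-s)},\qquad s\le t\le T.$$

**Remark 1:** Assumption 2 holds for every system with $\lambda>\ell$, with $\rho=\lambda-\ell$. Take a unit vector $\mathbf e$, a common input, and $x^\pm(0)=\hat x_0\pm r\mathbf e$. Then $e^{-\rho t}\|x^+-x^-\|/M_0$ is nondecreasing. By continuity, some $r\in(0,D]$ gives $\|x^+(s)-x^-(s)\|=2M_0(s)$. Let $y=(x^++x^-)/2$ on $[0,s]$ and $y=x^\pm$ afterwards.

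Now let $F=Ax+Bu$ with $A$ normal, and let $\sigma$ be the largest real part of its eigenvalues. If $\rho=\lambda+\sigma>0$, the same construction works with $\mathbf e$ chosen so that $\|e^{At}\mathbf e\|=e^{\sigma t}$.

## III. Main Results

Two runs with the same data on $[0,s]$ have the same residual there. For a compliant observer, the polynomials in (4) then differ by at most $2E$ on $[0,s]$ and by at most $2\Theta$ everywhere. We first determine how soon such a difference can become appreciable.

### A. Trigonometric Polynomials That Are Small on an Interval

For $0<\beta\le\alpha\le\pi$, define
$$V(\phi)=\int_\beta^{\phi}\sqrt{\frac{\cos\phi'-\cos\alpha}{\cos\beta-\cos\phi'}}\,d\phi'\quad(\beta\le\phi\le\alpha),\qquad\Gamma(\beta,\alpha)=V(\alpha).\tag{9}$$
Extend $V$ by $0$ on $[0,\beta]$, by $\Gamma(\beta,\alpha)$ on $[\alpha,\pi]$, and then evenly and $2\pi$-periodically. With $a=\cos\alpha$, $b=\cos\beta$, and $\xi=a+(b-a)r$, one has for $\beta<\alpha$
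$$\Gamma(\beta,\alpha)=\int_0^1\sqrt{\frac{r}{1-r}\cdot\frac{b-a}{1-\xi}\cdot\frac{b-a}{1+\xi}}\;dr .$$
The integrand is at most $\sqrt{(b-a)/((1-r)(1-b))}$, so $\Gamma$ is continuous. The two formulas show that $\Gamma$ increases in $\alpha$ and decreases in $\beta$. By Fatou's lemma, $\Gamma\to\infty$ when $\beta\to0$ with $\alpha$ bounded away from $0$. Direct integration gives
$$\Gamma(\beta,\pi)=2\operatorname{arcosh}\frac1{\sin(\beta/2)}.\tag{10}$$
If $\beta$ stays in a compact subset of $(0,\pi)$ and $\alpha-\beta\to0$, the integrand in (9) is uniformly $(1+o(1))\sqrt{(\alpha-\phi')/(\phi'-\beta)}$. Hence
$$\Gamma(\beta,\alpha)\sim\frac\pi2(\alpha-\beta),\qquad V(\phi)\le(2+o(1))\sqrt{(\alpha-\beta)(\phi-\beta)}\quad(\beta\le\phi\le\alpha).\tag{11}$$

**Lemma 1:** Let $0<\beta<\alpha\le\pi$. Let $p$ be a trigonometric polynomial of degree at most $K$ in $\phi$, with $|p|\le\chi$ on $[-\beta,\beta]$ and $|p|\le\Omega$ on $\mathbb R$. Then
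$$|p(\phi)|\le\max\{\chi,\;\Omega e^{-K\Gamma(\beta,\alpha)}\}\,e^{KV(\phi)}.$$
If $\alpha=\pi$, the maximum can be replaced by $\chi$.

*Proof:* Let $\Sigma=[-1,a]\cup[b,1]$, or $\Sigma=[b,1]$ if $a=-1$. The branch of
$$R(\zeta)=\sqrt{\frac{\zeta-a}{(\zeta-b)(\zeta^2-1)}}$$
with $R\sim1/\zeta$ at infinity is analytic off $\Sigma$. It equals $-|R|$ on $(a,b)$, and its boundary value on $\Sigma$ from above is $-i|R|$. By Cauchy's formula, $R(\zeta)=\int(\zeta-\xi)^{-1}d\nu(\xi)$, where $d\nu=|R|\,d\xi/\pi$ is a probability measure on $\Sigma$. Put
$$W(\zeta)=\int\ln|\zeta-\xi|\,d\nu(\xi)-c,$$
with $c$ chosen so that $W(1)=0$. This function is harmonic off $\Sigma$, and it is continuous because the density of $\nu$ lies in $L^{3/2}$. Along the real axis it is a primitive of $\operatorname{Re}R$. Therefore $W(\cos\phi)=V(\phi)$.

Regard $p$ as a Laurent polynomial in $w=e^{i\phi}$. The function
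$$\ln|p(w)|-KW\big((w+w^{-1})/2\big)$$
is subharmonic off the arcs $\{|w|=1,\ \operatorname{Re}w\in\Sigma\}$ and is bounded above near $0$ and $\infty$. It is at most $\ln\chi$ on the arc over $[b,1]$, and at most $\ln\Omega-K\Gamma(\beta,\alpha)$ on the other arc, if there is one. The maximum principle gives the claim. ∎

The case $\alpha=\pi$ is a form of the classical inequality for an arc; see [12]. To return to the time variable, put $\phi=\omega(t-s/2)$ and define
$$G(s,t)=\Gamma\Big(\frac{\omega s}2,\ \arccos\big(\cos\omega(t-s/2)\big)\Big),\qquad0<s\le t\le P.\tag{12}$$
The function $G$ is continuous and $G(t,t)=0$. For fixed $t<P$, it tends to infinity as $s\to0$.

**Lemma 2:** Let $0<s<P$ and $\gamma>0$.

(i) Let $I\subset[s,P]$ be compact with $G(s,\cdot)<\gamma$ on $I$, and let $\Omega_K=e^{o(K)}$. Then $\sup_I|p|\to0$ as $K\to\infty$, uniformly over all $p\in\mathcal T_K$ with $|p|\le\Omega_K$ on $\mathbb R$ and $|p|\le2e^{-\gamma K}$ on $[0,s]$.

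(ii) If $s<t<P$ and $G(s,t)>\gamma$, there are pulses, one for each large $K$, that concentrate at $t$ and are at most $e^{-\gamma K}$ on $[0,s]$.

(iii) If $s<t<P$, $s'>0$, $t'\le t$, and $t'-s'\ge t-s$, then $G(s',t')\ge G(s,t)$.

*Proof:* Let $\beta=\omega s/2$.

(i) Let $\alpha_0$ be the largest value on $I$ of the second argument in (12). If $\alpha_0=\pi$, use the last assertion of Lemma 1. Otherwise choose $\alpha\in(\alpha_0,\pi)$ with $\Gamma(\beta,\alpha)<\gamma$. Lemma 1 bounds $|p|$ on $I$ by $\exp\big(-K[\Gamma(\beta,\alpha)-V(\alpha_0)]+o(K)\big)$, and the bracket is positive.

(ii) Let $\phi_0=\omega(t-s/2)$ and $\alpha=\arccos(\cos\phi_0)$, and take $\nu$ and $c$ from the proof of Lemma 1. Write $\Gamma=G(s,t)$, so that $V(\phi_0)=\max V=\Gamma$. Fix $c_1\in(\gamma/\Gamma,1)$ and put $q=\lfloor c_1K/2\rfloor$. Choose points $\xi_1,\dots,\xi_q\in\Sigma$ whose normalized counting measures converge weakly to $\nu$, and set
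$$Q(\phi)=e^{-qc}\prod_{j=1}^q(\cos\phi-\xi_j).$$
Then, uniformly in $\phi$ and for each bounded interval $I$, respectively,
$$\frac1q\ln|Q|\le V+o(1),\qquad\frac1q\int_I\ln|Q|\to\int_IV.\tag{13}$$
For the first statement, replace $\ln|\cos\phi-\xi|$ by the larger continuous kernel $\ln\max\{|\cos\phi-\xi|,r\}$. Weak convergence is uniform in $\phi$ for this kernel, and Dini's theorem applies as $r\downarrow0$. The second statement holds because $\int_I\ln|\cos\phi-\xi|\,d\phi$ is continuous in $\xi$.

The function
$$\tilde k(\phi)=Q(\phi)^2\cos^{2(K-2q)}\frac{\phi-\phi_0}2$$
is a nonnegative trigonometric polynomial of degree at most $K$. Apply Jensen's inequality and (13) on an interval around $\phi_0$, and then shrink the interval. This gives $\int_0^{2\pi}\tilde k\ge e^{(c_1\Gamma-o(1))K}$. By (13), the normalized function is therefore at most $e^{-(c_1\Gamma-o(1))K}$ on $[-\beta,\beta]$, and at most $e^{o(K)}\cos^{2(K-2q)}\frac{\phi-\phi_0}2$ everywhere. Since $c_1\Gamma>\gamma$ and $K-2q\ge(1-c_1)K$, it yields the required pulses.

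(iii) Otherwise choose $\gamma$ with $G(s',t')<\gamma<G(s,t)$. Shift the pulses of (ii) to the left by $t-t'$. They concentrate at $t'$, are at most $e^{-\gamma K}$ on $[0,s']$, and are at most $N/P$ everywhere. This contradicts (i) on a neighborhood of $t'$. ∎

### B. Truncation Error and Delay

**Definition 3:** An observer is *$\gamma$-delayed* if its residual is bounded uniformly over all runs, and $\Lambda(t)$ is determined by the data on $[0,s]$ whenever $0<s\le t<T$ and $G(s,t)\le\gamma$.

Apart from boundedness, this restricts only which data the observer may use. It places no condition on the spectrum of the residual.

**Theorem 1:** Suppose that Assumption 1 holds. For any set $\mathcal S$ of runs, any function $M:[0,T]\to[0,\infty)$, and any $\gamma>0$, the following are equivalent.

(a) For all $\gamma_1\in(0,\gamma)$ and $\eta>0$, some $\gamma_1$-delayed observer has error bound $M+\eta$.

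(b) For all $\gamma_1\in(0,\gamma)$ and $\eta>0$, there is $\Theta$ such that, for all large $K$, some $(e^{-\gamma_1K},\Theta)$-compliant observer has error bound $M+\eta$.

*Proof:* Fix $\gamma_1<\gamma_2<\gamma$ and $\eta>0$. For each small $d>0$, the interval $[d,T-d]$ has a finite partition into intervals $I_j$ of length at most $d$, with times $0<s_j<\inf I_j$ such that
$$\gamma_1<G(s_j,t)<\gamma_2\quad\text{on the closure of }I_j.\tag{14}$$
Indeed, each $t\in[d,T-d]$ admits $s<t$ with $G(s,t)=(\gamma_1+\gamma_2)/2$. This $s$ serves a neighborhood of $t$, and compactness applies.

(a)⇒(b). Take a $\gamma_2$-delayed observer with error bound $M+\eta/2$ and $\|\Lambda\|\le\bar\Lambda$. Choose $d$ with $4e^{\ell T}\bar\Lambda d<\eta/2$. By (14), the vector $c_j=\int_{I_j}\Lambda$ is determined by the data on $[0,s_j]$.

Let $t_j$ be the midpoint of $I_j$. By continuity, there are $\gamma_3>\gamma_1$ and $0<r<\min_j|I_j|/4$ with $G(s_j+2r,t_j+r)>\gamma_3$ for all $j$. Lemma 2(ii), shifted by $r$, gives pulses that concentrate at $t_j$ and are at most $e^{-\gamma_3K}$ on $[-r,s_j+r]$. Convolve them with a fixed smooth probability density supported in $[-r,r]$. The resulting pulses $k_j$ are at most $e^{-\gamma_3K}$ on $[0,s_j]$, and their mass outside $I_j$ tends to zero. Their $i$th coefficients are $O((1+i)^{-2})$, uniformly in $K$. Define
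$$\Lambda'(t)=\sum_jc_jk_j(t)\mathbf 1\{t\ge s_j\}.$$
This residual is causal. It differs from the polynomial $\sum_jc_jk_j$ by at most $\bar\Lambda Te^{-\gamma_3K}$. Thus, for large $K$, it is $(e^{-\gamma_1K},\Theta)$-compliant with $\Theta$ independent of $K$. Uniformly in $t$ and in the run,
$$\Big\|\int_0^t(\Lambda-\Lambda')\Big\|\le4\bar\Lambda d+o(1),$$
because the two end intervals and the interval containing $t$ contribute at most $4\bar\Lambda d$, and the other intervals contribute $o(1)$. By (3), the error bound $M+\eta$ holds for large $K$.

(b)⇒(a). Take $(e^{-\gamma_2K},\Theta)$-compliant observers with error bound $M+\eta/2$. Their residuals are bounded by $\bar\Lambda=\Theta+1$. Choose $d$ as before. For each $j$ and each possible data history on $[0,s_j]$, select one run with that history. On $I_j$, let $\Lambda'$ be the residual of the selected run, and let $\Lambda'=0$ outside $[d,T-d]$.

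If $t\in I_j$ and $G(s,t)\le\gamma_1$, then $s>s_j$ by (14) and Lemma 2(iii). Hence the new observer is $\gamma_1$-delayed. The polynomials of the actual and the selected run differ by at most $2e^{-\gamma_2K}$ on $[0,s_j]$ and by at most $2\Theta$ everywhere. By Lemma 2(i), applied to each component, $\Lambda-\Lambda'\to0$ on $I_j$ uniformly over all runs. The primitives therefore differ by at most $2\bar\Lambda d+o(1)$. Fixing a large $K$ and using (3) completes the proof. ∎

**Remark 2:** For fixed $s\in(0,P)$ and small $t-s$, (11) gives $G(s,t)\sim\pi\omega(t-s)/2$. The corresponding delay $2\gamma/(\pi\omega)$ is the low-frequency delay that Bode's relation assigns to a minimum-phase filter whose gain drops from $1$ to $e^{-\gamma K}$ at frequency $K\omega$. Formula (12) is the exact finite-horizon counterpart.

### C. Observer Design and the Truncation Exponent

From now on $\mathcal S=\mathcal S_0$. Choose $\tau\in(0,T)$, a constant $\delta>0$ with $\lambda\delta<1$, and a pulse $k$. Complete (2) by
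$$\begin{aligned}\dot z&=F(\hat x,u)+v,\qquad z(0)=\hat x_0,\\ v(t)&=\delta^{-1}\big(y(t)-z(t)\big)\,\mathbf 1\{0\le t\le T-\tau\},\\ \Lambda(t)&=\int_0^tk(t-s)v(s)\,ds.\end{aligned}\tag{15}$$
As in a Smith predictor [16], the auxiliary state $z$ receives each correction at once, while $\hat x$ receives it later.

Writing $k(t-s)=\sum_i\varpi_i(s)\varphi_i(t)$ gives $\Lambda=\sum_i\vartheta_i(t)\varphi_i(t)$ with $\dot\vartheta_i=\varpi_iv$ and $\vartheta_i(0)=0$. The observer is thus a globally Lipschitz differential equation with $n(N+2)$ states.

To describe its lag, let $X$ have density $k$ on $[0,P]$, and let $Y$ be an independent exponential variable with mean $\delta$. These variables serve only as notation for integrals. Put
$$\psi(r)=\int_0^re^{\lambda s}ds,\qquad m=\mathbb E\,\psi(\max\{X,\tau\}+Y),\qquad\kappa_m=\frac{1+\lambda m}{1-\ell m},\qquad\bar v=D\Big(\frac2\delta+\ell\kappa_m\Big).\tag{16}$$

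**Lemma 3:** If $\ell m<1$ and $k\le\chi$ on $[\tau-T,0]$, then observer (15) has error bound $\kappa_mM_0$, satisfies $\|v\|\le\bar v$, and is $(T\bar v\chi,\,2N\bar v)$-compliant.

*Proof:* Let $q(t)=\hat x_0+\int_0^tF(\hat x,u)$. Put $w=y-q$ on $(0,T]$ and $w=0$ on $(-\infty,0]$. Solving the linear equation for $z-q=\int_0^tv$ gives
$$\int_0^tv=\mathbb E\,w(\min\{t,T-\tau\}-Y).$$
Convolving with $k$ gives
$$\hat x(t)=q(t)+\mathbb E\,w(S),\qquad S=\max\big\{0,\ \min\{t-X,T-\tau\}-Y\big\}.$$
Consequently,
$$e(t)=\mathbb E\big[w(S)+q(S)-x(S)\big]+\mathbb E\int_S^t\big(F(\hat x,u)-F(x,u)\big).$$
By (8), the first bracket has norm at most $M_0(S)$, including when $S=0$. Moreover,
$$0\le t-S\le\max\{X,\tau\}+Y,\qquad M_0(S)=M_0(t)\big(1+\lambda\psi(t-S)\big),\qquad\int_S^tM_0=M_0(t)\psi(t-S).$$
Thus $\bar\kappa=\max_{[0,T]}\|e\|/M_0$ satisfies $\bar\kappa\le1+\lambda m+\ell m\bar\kappa$, and so $\bar\kappa\le\kappa_m$.

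On $[0,T-\tau]$,
$$\frac{d}{dt}(z-x)=-\frac{z-x}\delta+\frac{y-x}\delta+F(\hat x,u)-F(x,u).$$
Hence $\|z-x\|\le D+\delta\ell\kappa_mD$ there, and $\|v\|\le\bar v$. The polynomial $p(t)=\int_0^{T-\tau}k(t-s)v(s)\,ds$ is bounded by $\bar v$, so its coefficients are bounded by $2\bar v$. The difference $p-\Lambda$ involves only values of $k$ on $[\tau-T,0]$, and is therefore at most $T\bar v\chi$. ∎

For $0<\tau<T$, define
$$\gamma^*(\tau)=\max_{T-\tau\le t\le T}G(T-\tau,t)=\Gamma\Big(\frac{\omega(T-\tau)}2,\ \min\Big\{\pi,\frac{\omega(T+\tau)}2\Big\}\Big).\tag{17}$$
This function is positive, continuous, and increasing, and it tends to infinity as $\tau\uparrow T$. Put $\gamma^*(\tau)=\infty$ for $\tau\ge T$, and $\ln(1/0)=\infty$.

**Theorem 2:** Suppose that Assumption 1 holds, and let $\kappa>1$.

(i) If $\tau_0>0$ is defined by $\psi(\tau_0)=(\kappa-1)/(\lambda+\ell\kappa)$, then
$$\liminf_{K\to\infty}\frac1K\ln\frac1{E_K(\kappa)}\ge\gamma^*(\tau_0).$$
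Every smaller exponent is achieved by observers of the form (15).

(ii) Under Assumption 2,
$$\limsup_{K\to\infty}\frac1K\ln\frac1{E_K(\kappa)}\le\gamma^*\Big(\frac{\ln\kappa}\rho\Big).$$

(iii) If $F=Ax+Bu$ with $A$ normal and $\rho=\lambda+\sigma>0$, then
$$\lim_{K\to\infty}\frac1K\ln\frac1{E_K(\kappa)}=\gamma^*\Big(\frac{\ln\kappa}\rho\Big).$$

*Proof:* For $\tau\in(0,T)$, write $s^*=T-\tau$. The maximum in (17) is attained at $t^*=\min\{T,(s^*+P)/2\}<P$. Put $\tau^*=t^*-s^*\in(0,\tau]$.

(i) Given $0<\gamma<\gamma^*(\tau_0)$, choose $\tau<\min\{\tau_0,T\}$ with $\gamma^*(\tau)>\gamma$. Lemma 2(ii), shifted by $s^*$, gives pulses that concentrate at $\tau^*$ and are at most $e^{-\gamma K}$ on $[\tau-T,0]$. With $\delta=1/K$, one has $m\to\psi(\tau)<\psi(\tau_0)$. Hence $\ell m<1$ and $\kappa_m\le\kappa$ for large $K$, and $\bar v=O(K)$. Lemma 3 gives $E=O(Ke^{-\gamma K})$ and $\Theta=O(K^2)$, which is eventually below $N^3$.

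(ii) Let $\tau_1=\rho^{-1}\ln\kappa$. We may assume $\tau_1<T$. Suppose that $E_K(\kappa)<e^{-\gamma K}$ for infinitely many $K$, where $\gamma>\gamma^*(\tau_1)$. Choose $\tau\in(\tau_1,T)$ with $\gamma^*(\tau)<\gamma$, and take the two runs of Assumption 2 for $s=T-\tau$. By Lemma 2(i), the difference of their residuals tends to zero uniformly on $[0,T]$ along this subsequence. By (3), so does the difference of their estimates. The error bound then gives $2\kappa M_0(T)\ge2M_0(T)e^{\rho\tau}$, which contradicts $\tau>\tau_1$.

(iii) The upper bound follows from (ii) and Remark 1. Given $0<\gamma<\gamma^*(\tau_1)$, choose $\tau<\min\{\tau_1,T\}$ with $\gamma^*(\tau)>\gamma$. With $v$ defined as in (15) and $\rho\delta<1$, consider
$$\dot z=Az+Bu+v,\qquad z(0)=\hat x_0,\qquad\Lambda(t)=e^{A\tau^*}v(t-\tau^*).$$
Since $\|e^{Ar}\|=e^{\sigma r}$ for $r\ge0$, comparison gives $\|z-x\|\le M_0/(1-\rho\delta)$ on $[0,s^*]$. Variation of constants gives
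$$e(t)=e^{A(t-S)}\big(z(S)-x(S)\big),\qquad S=\max\{0,\min\{t-\tau^*,s^*\}\}.$$
As $t-S\le\tau$, this observer has error bound $e^{\rho\tau}M_0/(1-\rho\delta)$. The factor multiplying $M_0$ is less than $\kappa$ for small $\delta$.

The residual is uniformly bounded. It vanishes unless $\tau^*\le t\le t^*$, and in that case it uses only the data on $[0,t-\tau^*]$. For such $t$ and $0<s\le t-\tau^*$, Lemma 2(iii) gives $G(s,t)\ge G(s^*,t^*)>\gamma$. The observer is therefore $\gamma$-delayed, and Theorem 1 supplies compliant observers with error bound $\kappa M_0$ and any exponent below $\gamma$. ∎

**Remark 3:** For the usual choice $P=T$, (10) gives
$$\gamma^*(\tau)=\ln\frac{1+\sin(\pi\tau/(2T))}{1-\sin(\pi\tau/(2T))},\qquad 0<\tau<T.\tag{18}$$
As $\tau\to0$, this is asymptotic to $\omega\tau/2$. For fixed $P>T$, (11) gives $\pi\omega\tau/2$ instead. At a given bandwidth $K\omega$, a period longer than the horizon therefore improves the exponent by a factor that tends to $\pi$.

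### D. Tightening of the Barrier Constraint

Although $E$ can be exponentially small for fixed $\kappa$, the combined cost $J_N$ decreases slowly. Definition 2 and Problem 1 apply to any $N$ measurable functions with $|\varphi_i|\le1$ on $[0,T]$. We call such a family a *bounded basis*.

**Theorem 3:** Suppose that Assumptions 1 and 2 hold, and fix $\mu>0$. There are constants $c,C>0$ such that the following statements hold for all large $N$.

(i) The trigonometric basis satisfies $c\,\dfrac{\ln N}N\le J_N\le C\,\dfrac{\ln N}N$.

(ii) Every bounded basis satisfies $J_N\ge c/N$. The indicator functions of $N$ equal subintervals of $[0,T]$ satisfy $J_N\le C/N$.

*Proof:* Both lower bounds use the following observation. Let $c_0=\rho De^{-(\lambda+\ell)T}/4$. Consider an $(E,N^3)$-compliant observer with error bound $\kappa M_0$, and suppose that
$$0<s<s+\Delta\le T,\qquad\kappa-1\le\rho\Delta/2,\qquad E\le c_0.$$
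For the two runs of Assumption 2, the estimates at time $s+\Delta$ differ by at least $2M_0(T)(e^{\rho\Delta}-\kappa)\ge\rho\Delta M_0(T)$. By (3), the difference of the residuals has supremum norm at least $4c_0$ on $(s,s+\Delta]$. Choose a time $t$ there at which its norm is at least $3c_0$, and project the difference of the two expansions onto its direction. This gives a scalar function $p=\sum_ib_i\varphi_i$ with
$$\sum_i|b_i|\le2N^3,\qquad|p|\le2E\ \text{ on }[0,s],\qquad|p(t)|\ge c_0\ \text{ for some }t\in(s,s+\Delta].\tag{19}$$

*Lower bound in (i).* It suffices to treat $E\le K^{-1/2}$. Take
$$s=\frac T2,\qquad\beta=\frac{\omega T}4,\qquad\alpha=\beta+\frac{4\ln K}K,\qquad\Delta=\frac{\ln K}{400\,\omega K}.$$
For large $K$, (11) gives $K\Gamma(\beta,\alpha)\ge4\ln K$ and $KV(\beta+\omega\Delta)\le\frac14\ln K$. By Lemma 1, the first two properties in (19) imply
$$|p|\le\max\{2K^{-1/2},2N^3K^{-4}\}K^{1/4}<c_0\quad\text{on }[s,s+\Delta].$$
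So (19) is impossible, and $\kappa-1>\rho\Delta/2$.

*Upper bound in (i).* Let $C_K$ be the Chebyshev polynomial of degree $K$. For $0<\tau<P$, use the squared Dolph–Chebyshev window [15]
$$k=\frac{Q^2}{\int_0^PQ^2},\qquad Q(t)=C_K\Big(\frac{\cos(\omega(t-\tau/2)/2)}{\cos(\omega\tau/4)}\Big).\tag{20}$$
Since $C_K^2$ is even and has degree $2K$, the function $k$ is a pulse. One has $|Q|\le1$ on $[\tau,P]$. Also $Q(\tau/2)\ge\frac12e^{K\omega\tau/4}$, because $\sec r\ge\cosh r$ on $[0,\pi/2)$. The bound $k(\tau/2)\le N/P$ now gives
$$k\le\chi:=4NP^{-1}e^{-K\omega\tau/2}\quad\text{on }[\tau,P],\tag{21}$$
and hence on $[\tau-T,0]$. Take $\tau=8\ln K/(\omega K)$ and $\delta=1/K$. Then $\chi=O(K^{-3})$ and $m=O(\tau+\chi+\delta)$. Lemma 3 yields $\kappa_m-1=O((\ln K)/K)$, $E=O(K^{-2})$, and $\Theta=O(K^2)$.

*Lower bound in (ii).* We use a determinant argument familiar from bounds on the eluder dimension [17]. It suffices to treat $E\le1/N$. Let $q=10N$ and $\Delta=T/(q+1)$, and suppose that $\kappa-1\le\rho\Delta/2$. Applying (19) at $s=j\Delta$, $1\le j\le q$, gives coefficient vectors $b^{(j)}$ and times $t_j\in(j\Delta,(j+1)\Delta]$. Put
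$$\Phi_j=(\varphi_i(t_j))_{i=0}^{N-1},\qquad H_j=N^{-8}I+\sum_{i<j}\Phi_i\Phi_i^\top.$$
Then $b^{(j)\top}H_jb^{(j)}\le4jN^{-2}\le40/N$, while $|b^{(j)\top}\Phi_j|\ge c_0$. By the Cauchy–Schwarz inequality,
$$\frac{\det H_{j+1}}{\det H_j}=1+\Phi_j^\top H_j^{-1}\Phi_j\ge\frac{c_0^2N}{40}.$$
Since $\|\Phi_j\|^2\le N$, the arithmetic–geometric mean inequality gives $\det H_{q+1}/\det H_1\le(1+10N^9)^N$. Thus $(c_0^2N/40)^{10}\le1+10N^9$, which fails for large $N$. Hence $\kappa-1>\rho\Delta/2$.

*Upper bound in (ii).* Let $\Delta=T/N$, and set $\Lambda=(y(j\Delta)-\hat x(j\Delta))/\Delta$ on the subinterval starting at $j\Delta$. Then $E=0$. For $t=(j+r)\Delta$ with $0\le r\le1$,
$$e(t)=(1-r)e(j\Delta)+r(y-x)(j\Delta)+\int_{j\Delta}^t\big(F(\hat x,u)-F(x,u)\big).$$
Bound $e(j\Delta)$ by the same identity on the preceding subinterval, or by (8) if $j=0$. This gives
$$\|e(t)\|\le e^{2\lambda\Delta}M_0(t)+2\ell\Delta\max_{[0,T]}\|e\|.$$
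Hence $\kappa=1+O(1/N)$. Each coefficient is $O(N)$, so $\Theta=O(N^2)$. ∎

**Remark 4:** Under Assumption 2, some loss of accuracy is unavoidable. If $\kappa=1$ and $E\le c_0$, then (19) holds for arbitrarily small $\Delta$. For the trigonometric basis $|\dot p|\le2N^3K\omega$, so letting $\Delta\to0$ gives $2E\ge c_0$. Thus $E_K(1)\ge c_0/2$ for every $K$. If only the error bound is known and it must be preserved, adding trigonometric basis functions cannot drive the guaranteed truncation error to zero.

### E. Safe Control Design on an Infinite Horizon

A single expansion need not be valid for all time, because the adaptive law (5) forgets old data. It is enough to have one expansion on each sliding window.

Let $0<\tau<P$ and $\lambda\delta<1$. Let $k$ and $\chi$ be given by (20) and (21), and put $Z=\int_0^\tau k$. Replace the last two lines of (15) by
$$v(t)=\frac{y(t)-z(t)}\delta\,\mathbf 1\{t\ge0\},\qquad\Lambda(t)=\frac1Z\int_0^\tau k(r)v(t-r)\,dr.\tag{22}$$
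Define $\kappa_m$ and $\bar v$ as in (16), now with $m=\psi(\tau)+e^{\lambda\tau}\delta/(1-\lambda\delta)$.

**Theorem 4:** Suppose that Assumption 1 holds, that (8) holds for all $t\ge0$, and that $\ell m<1$ and $P\chi\le1/2$. Use observer (22), and in (5) and (6) set
$$M=\kappa_mM_0,\qquad E=8N\bar v\,e^{-K\omega\tau/2},\qquad\bar\theta_i=4\bar v.$$
Suppose that $h(\hat x_0)\ge L\kappa_mD+N\epsilon$ and
$$e^{\mu(P-\tau)}\ge1+N\Big(1+\frac{2\bar vL}{\epsilon\mu}\Big)^2.\tag{23}$$
Then $h(x(t))\ge0$ for as long as $u(t)\in U$ satisfies (6) almost everywhere. In particular, if (6) holds on $[0,\infty)$, the system is safe for all time.

*Proof:* The proof of Lemma 3 applies on every bounded interval, with $X$ of density $k/Z$ on $[0,\tau]$ and $S=\max\{0,t-X-Y\}$. It gives $\|e\|\le M$ and $\|v\|\le\bar v$.

Put $T=P-\tau$. For $t_0\ge0$, consider
$$p(t)=\frac1Z\int_{t_0-\tau}^{t_0+T}k(t-s)v(s)\,ds.$$
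The integral runs over one period and $Z\ge1/2$. Hence $\|p\|\le2\bar v$, and the coefficients of $p$ are at most $4\bar v$. On $[t_0,t_0+T]$, the difference $p-\Lambda$ involves only values of $k$ on $[-T,0]\cup[\tau,P]$. It is therefore at most $2P\bar v\chi=E$. Thus (4) holds on this window, with coefficients that depend on $t_0$, and (7) holds there while (6) does.

The first window gives $h_M\ge0$ on $[0,T]$. By (5), $\|\hat\theta_i\|\le\bar\theta_i^2L/(2\epsilon\mu)$. Together with (23), this gives $0\le h_M-\bar h\le\epsilon(e^{\mu T}-1)$ on every window. If $h_M(t_0)\ge0$, then (7) yields
$$h_M(t_0+T)\ge\bar h(t_0+T)\ge e^{-\mu T}\big(\bar h(t_0)+\epsilon(e^{\mu T}-1)\big)\ge0.$$
Induction gives $h(x)\ge h_M\ge0$. ∎

For any $\kappa>1$, small $\tau$ and $\delta$ give $\kappa_m\le\kappa$. The condition $P\chi\le1/2$ then holds for large $K$, and (23) holds for large $\mu$.

**Remark 5:** Suppose that $h$ has relative degree $r\ge2$. As in [1], [18], put $h_0=h$ and $h_j=\dot h_{j-1}+\mu_jh_{j-1}$ with $\mu_j>0$. If $h_{r-1}$ is continuously differentiable and Lipschitz, Theorem 4 can be applied with $h_{r-1}$ in place of $h$. If also $h_j(x(0))\ge0$ for $j<r-1$, successive comparison gives $h(x)\ge0$.

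## IV. Examples

The following values are computed from the formulas above, not from simulations.

**Example 1:** Consider $\dot x=x+u$ with an estimate of constant accuracy $D$, so that $\rho=1$. Let $T=3$ and $\ln\kappa=1$. For $P=3$, Theorem 2(iii) and (18) give
$$E_K(\kappa)=3^{-K+o(K)}.$$
For $P=4$, (17) gives $\gamma^*(1)=\Gamma(\pi/2,\pi)=2\operatorname{arcosh}\sqrt2$, so
$$E_K(\kappa)=(3+2\sqrt2)^{-K+o(K)}.$$
The second basis has the same size and a lower top frequency, yet its optimal truncation error is exponentially smaller.

**Example 2:** Consider the pendulum $\dot x_1=x_2$, $\dot x_2=-\sin x_1+u$, for which $\ell=1$. Let $\lambda=5$, $\kappa=2$, and $T=P=1$. By Remark 1, Assumption 2 holds with $\rho=4$. The two delays in Theorem 2 are $\frac15\ln\frac{12}7\approx0.108$ and $\frac14\ln2\approx0.173$. By (18),
$$e^{-0.56K}\le E_K(2)\le e^{-0.34K}$$
for all large $K$.

## V. Conclusions

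For globally Lipschitz systems, the approximation assumptions of observer-based adaptive CBFs can be enforced by observer design. On a horizon of at most one period, the price of an exponentially small truncation error is an explicit delay. Under a separation condition and with coefficient bounds summing to at most $N^3$, this gives the optimal exponent for normal linear systems, and the trigonometric basis loses a factor of order $\ln N$ in barrier tightening against the best bounded basis.

The lower bounds concern designs that require the expansion (4), and do not restrict controllers that use the observer's correction directly, as in [4], [5]. For general nonlinear systems, the explicit exponents in Theorem 2 need not coincide, and feasibility of the QP under input bounds has not been established. Both questions remain open.
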